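# Eigenfunctions of polynomial random Hamiltonians: Intermediate statistics and hidden time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kanzieper–Freilikher model gives chaotic eigenfunctions a fixed ratio $\gamma$ of imaginary to real part. It is known to fail in the standard orthogonal–unitary crossover, where $\gamma$ fluctuates. The model is shown here to be exact as $N\to\infty$, for all but a vanishing fraction of the levels, when the Hamiltonian is any fixed non-composite Hermitian polynomial in independent Gaussian $N\times N$ matrices, each real symmetric or imaginary antisymmetric. The ratio $\gamma$ is then a deterministic function of energy, for which a formula is obtained. It can differ from the unitary value 1 only if the Hamiltonian has an exact, possibly hidden, time-reversal symmetry of positive square, given by a polynomial. A quadratic Hamiltonian with intermediate $\gamma$ is solved in closed form.

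## I. INTRODUCTION

The intensity and phase of a chaotic wave function are sensitive probes of time-reversal symmetry. They can be measured in microwave cavities, and the intensity governs the heights of Coulomb-blockade peaks in quantum dots. Random matrix theory predicts real Gaussian amplitudes when the symmetry is intact and complex ones when it is fully broken.

To describe the cases in between, take a normalized eigenvector $\psi$ of an $N\times N$ Hamiltonian. Choose its overall phase so that the *phase rigidity* $\rho=\psi^T\psi$ is nonnegative. The imaginary and real parts of $\psi$ are then orthogonal [1], and the ratio of their norms is

$$\gamma=\sqrt{(1-\rho)/(1+\rho)}. \tag{1}$$

Kanzieper and Freilikher [2] modeled the eigenvectors by the columns of

$$S=\frac{O+i\gamma\widetilde O}{\sqrt{1+\gamma^2}}, \tag{2}$$

where $O,\widetilde O$ are independent Haar orthogonal matrices and $\gamma$ is fixed. For the intensity $v=N|S_{lk}|^2$ and the phase variable $s=\sin\arg S_{lk}$ they found the large-$N$ densities

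$$\mathcal P(v)=Xe^{-vX^2}I_0\big(vX\sqrt{X^2-1}\big),\qquad 
\mathcal Q(s)=\frac{\gamma}{\pi\sqrt{1-s^2}\,[\gamma^2+s^2(1-\gamma^2)]}, \tag{3}$$

with $X=(\gamma+\gamma^{-1})/2=(1-\rho^2)^{-1/2}$. The intensity law had also been proposed in Refs. [3,4].

In the Pandey–Mehta crossover ensemble [5], Eq. (3) is only an approximation [6,7]. Van Langen, Brouwer and Beenakker [8] explained why: $\rho$ fluctuates strongly from level to level. This raises two questions. For which Hamiltonians is the model (2) exact? And can a non-fluctuating value $0<\gamma<1$ occur when time reversal is really broken, and not just disguised as in the examples of Robnik and Berry [9]?

We answer both questions for Hamiltonians that are fixed non-composite polynomials, with complex coefficients, in Gaussian matrices even or odd under time reversal. For each of them the model (2) holds asymptotically for most levels, with a deterministic $\gamma(E)$. A value $\gamma<1$ forces an exact antiunitary symmetry at finite $N$. Local laws and level statistics of polynomial models are studied in Refs. [10,11]. To our knowledge, their phase rigidity and its relation to symmetry have not been determined. The results are applied to the conductance peaks of a quadratic Hamiltonian.

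## II. AMPLITUDES AND PHASES OF EIGENFUNCTIONS OF POLYNOMIAL HAMILTONIANS

### A. Model and symmetry classes

Let $\mathcal A$ be the algebra of complex polynomials in noncommuting Hermitian variables $x_1,\dots,x_d$. We realize these as free semicircular operators $x_i=\ell_i+\ell_i^*$ on the full Fock space. This space has an orthonormal basis labeled by finite strings of indices, and $\ell_i$ prefixes the index $i$. The $x_i$ generate a von Neumann algebra $M\supset\mathcal A$, on which the vacuum expectation $\tau$ is a faithful trace. The Fock space is identified with the completion $L^2$ of $M$ in the scalar product $(a,b)=\tau(a^*b)$, whose norm is written $\|a\|_2$.

Fix signs $\sigma_i=\pm1$. Let $W=(W_1,\dots,W_d)$ be random Hermitian $N\times N$ matrices with $W_i^T=\sigma_iW_i$. We use three conditions.

- **(a)** Almost surely, $N^{-1}\operatorname{tr}a(W)\to\tau(a)$ for every $a\in\mathcal A$.
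- **(b)** The law of $W$ has a density on the real vector space of such tuples.
- **(c)** The law of $W$ is invariant under simultaneous orthogonal conjugation.

Independent, suitably normalized Gaussian orthogonal and Gaussian imaginary antisymmetric matrices satisfy all three. Independent Wigner matrices whose entries have densities and all moments satisfy (a) and (b); see Ref. [12], Sec. 5.4, for the moment computation.

The Hamiltonian is $H=h(W)$, where $h=h^*\in\mathcal A$ has degree $n\ge1$ and does not depend on $N$. We assume that $h$ is *non-composite*, that is, not of the form $p(h_0)$ with $p$ a one-variable polynomial of degree at least two. This costs little. By Bergman's theorem [13], every nonconstant Hermitian polynomial is a polynomial in a non-composite Hermitian $h_0$, and an eigenbasis of $h_0(W)$ diagonalizes it.

Three published results are needed.

- **(F1)** The spectral measure $\mu$ of $h$ with respect to $\tau$ has a density $\nu(E)$ (Ref. [14], Theorem 1.1).
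- **(F2)** The only elements of $\mathcal A$ commuting with $h$ are polynomials in $h$. For all but finitely many $E$, the polynomial $h-E$ is not a product of two nonconstant polynomials (Ref. [13] and Ref. [15], Theorem 3.2).
- **(F3)** A $2\times2$ matrix over $\mathcal A$ with a nonzero kernel in $L^2\oplus L^2$ is the product of a column and a row over $\mathcal A$ (Ref. [16], Theorem 1.1).

The microcanonical average $\langle a\rangle_E$ of $a\in M$ is the bounded function of $E$ defined by

$$\tau\big(f(h)a\big)=\int f(E)\,\langle a\rangle_E\,d\mu(E). \tag{4}$$

Let $h'$ be a second non-composite Hermitian polynomial, and let $\mathcal J$ be the set of polynomials $y$ with $hy=yh'$. If $0\neq y_0\in\mathcal J$, then $yy_0^*$ commutes with $h$ for every $y\in\mathcal J$. By (F2), and since $\mathcal A$ has no zero divisors, $y\mapsto yy_0^*$ identifies $\mathcal J$ with an ideal of $\mathbb C[h]$. Such ideals are principal, so there are $q\in\mathcal A$ and a real polynomial $r$ with

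$$\mathcal J=\mathbb C[h]\,q,\qquad qq^*=r(h),\qquad q^*q=r(h') \tag{5}$$

(compare Ref. [17]). The last relation follows from $qq^*q=r(h)q=q\,r(h')$. If $\mathcal J=0$ we set $q=0$ and $r=0$. For $h'=h$ we take $q=1$.

Time reversal corresponds to $h'=h^T$. Here $a\mapsto a^T$ is the linear map that reverses monomials and replaces $x_i$ by $\sigma_ix_i$, so that $h^T(W)=\bar H$. In this case $\mathcal J$ is stable under transposition, and comparing degrees gives $q^T=\pm q$. Following Dyson [18], we call $h$

$$\textit{unitary}\ \text{ if } q=0,\qquad \textit{orthogonal}\ \text{ if } q^T=q\ne0,\qquad \textit{symplectic}\ \text{ if } q^T=-q\neq0 .$$

In the last two cases the antilinear operator $\mathcal T\psi=q(W)\bar\psi$ satisfies, at every $N$,

$$\mathcal TH=H\mathcal T,\qquad \mathcal T^2=\pm r(H). \tag{6}$$

By Eq. (5), $r(\varepsilon)^{-1/2}\mathcal T$ is antiunitary on each eigenspace of $H$ with $r(\varepsilon)\ne0$. If $q$ is not constant, this symmetry is hidden: it depends on the realization $W$.

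Let $\varepsilon_1\le\dots\le\varepsilon_N$ be the levels of $H$, with orthonormal eigenvectors $\psi_j$. To an energy $E$ we assign the index $j=j(E)=\lceil N\mu((-\infty,E])\rceil$. Under $\mu$ this index is uniform on $\{1,\dots,N\}$, and (a) gives $\varepsilon_{j(E)}\to E$ for $\mu$-almost every $E$. Convergence *in measure* refers to $\mu$. It is thus a statement about all but $o(N)$ levels.

**Theorem 1.** *Let $h$ be Hermitian, nonconstant and non-composite, and assume (a) and (b). Almost surely, the following hold for any choice of orthonormal eigenbases and any sequence $\eta_N\downarrow0$.*

*(i) All but $o(N)$ levels are simple in the unitary and orthogonal cases, and exactly doubly degenerate in the symplectic case.*

*(ii) In measure,*

$$|\psi_j^T\psi_j|\to\rho(E),\qquad \sum_{k\ne j,\ |\varepsilon_k-\varepsilon_j|\le\eta_N}|\psi_k^T\psi_j|^2\to0, \tag{7}$$

*where*

$$\rho(E)=\begin{cases}|\langle q\rangle_E|/\sqrt{r(E)}&\text{in the orthogonal case,}\\[2pt] 0&\text{otherwise.}\end{cases} \tag{8}$$

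*(iii) Unless $h^T=h$, one has $\rho(E)<1$ for $\mu$-almost every $E$.*

For the next statement, pick the eigenbasis uniformly at random and rotate each vector by the smallest phase that makes $\psi_j^T\psi_j\ge0$. Draw $E$ from $\mu$ independently, and let $j=j(E)$.

**Theorem 2.** *Assume in addition (c), and fix $K$. On an enlarged probability space there are independent Haar orthogonal matrices $O,\widetilde O$, independent of $E$ and of the spectrum, with the following property. Let $S_k$ be the $k$th column of the matrix (2), with $\gamma=\gamma(E)$ given by Eqs. (1) and (8). Then, for $1\le k\le K$ and each fixed $l$,*

$$\|\psi_{j+k-1}-S_k\|\to0,\qquad \sqrt N\,\big|(\psi_{j+k-1})_l-S_{lk}\big|\to0 \tag{9}$$

*in probability.*

Given $E$, the limiting amplitudes and phases at distinct sites and levels are therefore independent and obey Eq. (3), or its limit if $\gamma=0$. The rest of this section proves the two theorems.

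### B. Averages on the energy shell

Let $\mathcal B\subset M$ be a $*$-algebra of countable dimension containing $\mathcal A$. Choose versions of the averages (4) on a linear basis of $\mathcal B$. For almost every $E$ they define a positive functional on $\mathcal B$ that vanishes on $(h-E)\mathcal B$ and on $\mathcal B(h-E)$. Put $\|a\|_E^2=\langle aa^*\rangle_E$. For bounded functions $f_l$ and $z_l\in\mathcal B$,

$$\Big\|\sum_lf_l(h)z_l\Big\|_2^2=\int\Big\|\sum_lf_l(E)z_l\Big\|_E^2\,d\mu(E). \tag{10}$$

Our main tool is Voiculescu's dual operator [19]. Let $D$ delete the last index of a basis string if that index is 1, and annihilate all other basis strings. Then $\|D\|=1$, and $[D,x_i]$ is $\delta_{i1}$ times the vacuum projection. For $a\in\mathcal A$ and a monomial $w$, form $a_w$ by keeping the terms of $a$ that begin with $wx_1$ and deleting that beginning. The Leibniz rule gives

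$$[D,a]\,\xi=\sum_w\tau(a_w\xi)\,w . \tag{11}$$

We call $x_1$ *adapted* to $h$ if it begins a monomial of top degree in $h$. This can always be arranged by renumbering. Then $h_\varnothing$, which corresponds to the empty monomial, has degree exactly $n-1$, while the other $h_w$ have lower degree or vanish. Since $h$ is Hermitian, it also contains a top-degree monomial $w_0x_1$, and $h_{w_0}$ is a nonzero constant.

**Lemma 1.** *For $\mu$-almost every $E$, every $a\in\mathcal A$ with $\|a\|_E=0$ lies in $(h-E)\mathcal A$. In particular, $\|\cdot\|_E$ is a norm on polynomials of degree less than $n$.*

*Proof.* Take $x_1$ adapted to $h$. Let $z_1,\dots,z_L$ be the monomials up to some degree. Let $(f_l(E))_l$ be one column of the orthogonal projection onto $\{f\in\mathbb C^L:\|\sum f_lz_l\|_E=0\}$. It is bounded and measurable in $E$. It suffices to show that $a=\sum f_l(E)z_l$ lies in $(h-E)\mathcal A$ for almost every $E$.

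Since $\mu$ has no atoms, we may work on an interval $I=[E_0-\delta,E_0+\delta]$ so short that $J=[E_0-2\delta,E_0+2\delta]$ has $L\mu(J)<1$. Set $f_l=0$ outside $I$. By Eq. (10), $\sum f_l(h)z_l=0$. Hence, for all $\xi\in L^2$,

$$\sum_lf_l(h)Dz_l\xi=\sum_lf_l(h)[D,z_l]\xi . \tag{12}$$

The right support of each $1_J(h)z_l$ has trace at most $\mu(J)$. So there is a nonzero projection $e\in M$ with $1_J(h)z_le=0$ for all $l$.

For $E\in I$ put $R_E=(h-E)^{-1}1_{J^c}(h)$, and write $R=R_{E_0}$. If $1_J(h)\phi=0$, then $\phi=(h-E_0)R\phi$, so $D\phi=[D,h]R\phi+(h-E_0)DR\phi$. Iterating,

$$f_l(h)D\phi=\sum_{k\ge0}f_l(h)(h-E_0)^k[D,h]R^{k+1}\phi , \tag{13}$$

because the remainder after $k$ steps is $O(2^{-k})$.

Insert Eq. (13) in Eq. (12), with $\xi=ey$ for a monomial $y$. Use Eq. (11), and take scalar products with bounded functions of $h$. Since $\sum_k(E-E_0)^kR^{k+1}=R_E$, we find for almost every $E\in I$ and all monomials $y$ that

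$$\tau(bR_Eaey)=\tau(cey),\qquad b=\sum_w\langle w\rangle_Eh_w,\qquad c=\sum_w\langle w\rangle_Ea_w .$$

Thus $bR_Eae=ce$. Together with $(h-E)R_Eae=ae$, this says

$$\begin{pmatrix}h-E&a\\ b&c\end{pmatrix}\begin{pmatrix}-R_Eae\\ e\end{pmatrix}=0 .$$

By (F3), there are polynomials with $h-E=\alpha_1\beta_1$, $a=\alpha_1\beta_2$ and $b=\alpha_2\beta_1$. The polynomial $b$ is nonzero of degree $n-1$, so $\deg\beta_1<n$ and $\alpha_1$ is not constant. By (F2), $\beta_1$ is a nonzero constant for all but finitely many $E$. Hence $a\in(h-E)\mathcal A$. ∎

### C. Operators connecting two Hamiltonians

Two polynomials with equal spectra on all complex matrix tuples are known to be intertwined by a polynomial [15,17]. We need a statement whose hypothesis concerns only the large-$N$ limit.

**Theorem 3.** *Let $h,h'$ be Hermitian, nonconstant and non-composite. The solutions $\xi\in L^2$ of $h\xi=\xi h'$ form the closure of the space $\mathbb C[h]q$ of polynomial solutions.*

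For $h'=h$ this says that $h$ generates a maximal abelian subalgebra. Results of that kind have a long history (see Refs. [20,21] for particular elements), and that case is only auxiliary here. Time reversal requires the case $h'\ne h$.

*Proof.* The operator $\mathcal L\xi=h\xi-\xi h'$ is bounded and self-adjoint on $L^2$. The projection onto its kernel is the limit of the time averages of $\xi\mapsto e^{ith}\xi e^{-ith'}$, so it maps $M$ into $M$. It is therefore enough to treat a bounded solution $u\in M$. Let $\mathcal B$ be generated by $\mathcal A$ and $u$, and take $x_1$ adapted to $h'$. Primes mark quantities belonging to $h'$.

We first derive an identity on the energy shell, by a time integration as in trace-class scattering theory. For $a,b,y\in M$ set

$$F_y(t)=\big(e^{-ith}a,\ [D,y]\,e^{-ith'}b\big).$$

Estimating the two terms of the commutator separately gives $|F_y(t)|\le2\|a\|\,\|b\|\,\|y\|_2$; bounds of this type were used in Ref. [22]. For $y\in\mathcal A$, Eq. (11), (F1) and the Riemann–Lebesgue lemma show that $F_y(t)\to0$ as $t\to\pm\infty$. Since $\mathcal A$ is dense in $L^2$, the same is true of $F_u$.

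Commuting $D$ with $hu=uh'$ gives $h[D,u]-[D,u]h'=u[D,h']-[D,h]u$. Consequently,

$$-i\frac{dF_u}{dt}=\sum_w\Big[\tau(e^{ith}uwa^*)\,\tau(e^{-ith'}bh'_w)-\tau(e^{ith}wa^*)\,\tau(e^{-ith'}bh_wu)\Big].$$

Replace $a$ by $1_B(h)a$ and $b$ by $1_B(h')b$, where $B$ is any Borel set on which $\nu$ and $\nu'$ are bounded. Each trace is then the Fourier transform of a square-integrable function. The integral over $t$ vanishes and $B$ is arbitrary, so Plancherel's formula yields

$$\sum_w\langle uwa^*\rangle_E\,\langle bh'_w\rangle'_E=\sum_w\langle wa^*\rangle_E\,\langle bh_wu\rangle'_E . \tag{14}$$

For almost every $E$ with $\nu(E)\nu'(E)>0$, this holds for all $a,b\in\mathcal B$ at once.

Fix such an $E$. By Lemma 1 for $h'$, the form $\langle bc\rangle'_E$ is nondegenerate on polynomials of degree less than $n'$. Since $h'_\varnothing$ is not in the span of the other $h'_w$, we can choose $b$ with $\langle bh'_w\rangle'_E=\delta_{w,\varnothing}$. Equation (14) becomes

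$$\langle ua^*\rangle_E=\langle ya^*\rangle_E\qquad(a\in\mathcal B),$$

where $y=\sum_w\langle bh_wu\rangle'_E\,w$ is a polynomial of degree less than $n$. The choice $a=u-y$ gives $\|u-y\|_E=0$. The choice $a=y(h'-E)^2$ gives

$$\|y(h'-E)\|_E^2=\langle u(h'-E)^2y^*\rangle_E=\langle(h-E)^2uy^*\rangle_E=0 .$$

By Lemma 1 for $h$,

$$y(h'-E)=(h-E)y',\qquad \deg y<n,\quad \deg y'<n' . \tag{15}$$

We now remove the dependence on $E$, as in the proof of Theorem 4.3 of Ref. [15]. Equation (15) is a finite linear system for $(y,y')$ with coefficients polynomial in $E$. Outside a finite set of energies, each solution is therefore the value at $t=E$ of a polynomial family of solutions $\big(\sum t^ky_k,\sum t^ky'_k\big)$. Comparing powers of $t$ gives

$$y_kh'-y_{k-1}=hy'_k-y'_{k-1}.$$

Multiply on the left by $h^k$ and sum over $k$. The right side telescopes to zero, so $\sum h^ky_k\in\mathcal J$. Moreover, $\sum h^ky_k-y\in(h-E)\mathcal A$. By Eq. (5) there is thus a number $g(E)$ with

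$$\|u-g(E)q\|_E=0 .$$

This also holds, with $g=0$, for $\mu$-almost every $E$ in $B=\{\nu'=0\}$, because $1_B(h)u=u1_B(h')=0$.

If $q=0$, it follows that $u=0$. Otherwise $g(E)=\langle uq^*\rangle_E/r(E)$, which belongs to $L^2(r\,d\mu)$. For any polynomial $p$, Eq. (10) gives $\|u-p(h)q\|_2^2=\int|g-p|^2r\,d\mu$, and this can be made arbitrarily small. ∎

### D. Passage to eigenfunctions

Fix a realization satisfying (a), and write $a$ for $a(W)$ when it acts on vectors. Let $\Pi_j$ be the spectral projection of $H$ onto $[\varepsilon_j-\eta_N,\varepsilon_j+\eta_N]$. The next step adapts the standard quantum-ergodicity argument [23].

**Lemma 2.** *Let $q$ and $r$ belong to the pair $(h,h^T)$. For every $a\in\mathcal A$, in measure,*

$$\|\Pi_ja\psi_j-\langle a\rangle_E\,\psi_j\|\to0,\qquad \|\Pi_ja\bar\psi_j-g_a(E)\,q\bar\psi_j\|\to0, \tag{16}$$

*where $g_a(E)=\langle aq^*\rangle_E/r(E)$, and $g_a=0$ if $q=0$.*

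*Proof.* The orthogonal projection of $a$ onto the closure of $\mathbb C[h]q$ is $g_a(h)q$. By Theorem 3, the remainder is orthogonal to $\ker\mathcal L$, so it lies in the closure of $\mathcal L\mathcal A$. Given $\delta>0$, we can therefore write

$$a=p(h)q+hb-bh^T+z,$$

where $p$ is a polynomial with $\int|p-g_a|^2r\,d\mu<\delta^2$, and $b,z\in\mathcal A$ with $\|z\|_2<2\delta$.

This is a polynomial identity, so it holds for the matrices. Since $h^T\bar\psi_j=\varepsilon_j\bar\psi_j$ and $Hq\bar\psi_j=\varepsilon_jq\bar\psi_j$,

$$\|\Pi_ja\bar\psi_j-p(\varepsilon_j)q\bar\psi_j\|\le\eta_N\|b\bar\psi_j\|+\|z\bar\psi_j\| .$$

By (a), the mean square of the right side over $j$ has upper limit at most $4\delta^2$. The squared error in replacing $p(\varepsilon_j)$ by $g_a(E)$ is $|p(\varepsilon_j)-g_a(E)|^2r(\varepsilon_j)$. It tends almost everywhere to $|p-g_a|^2r$, whose integral is below $\delta^2$. Letting $\delta\to0$ proves the second limit. The same argument with $h'=h$ and $q=1$ proves the first. ∎

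*Proof of Theorem 1.* (i) The number of distinct levels is the rank of the matrix $(\operatorname{tr}H^{k+l})_{k,l=0}^{N-1}$, whose entries are polynomials in $W$. By (b), it almost surely takes its largest possible value. No level can then split under a small change $W_1\to W_1+sY$, with $Y$ Hermitian and $Y^T=\sigma_1Y$. Hence the first-order perturbation $\sum_wwYh_w$ compresses to a scalar on each eigenspace. By complex linearity this holds for all complex $Y$ with $Y^T=\sigma_1Y$. We take $x_1$ adapted to $h$.

Suppose the eigenspace $V_j$ of $\varepsilon_j$ contains a unit vector $\chi$ orthogonal to both $\psi_j$ and $q\bar\psi_j$. Then $\sum_w\psi_j^*wYh_w\chi=0$. Taking $Y=\alpha\beta^T+\sigma_1\beta\alpha^T$, with arbitrary vectors $\alpha,\beta$, gives

$$\sum_w(\psi_j^*w\alpha)\,h_w\chi=-\sigma_1\sum_w(\alpha^Th_w\chi)\,w^T\bar\psi_j , \tag{17}$$

where $w$ runs over monomials of degree less than $n$.

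By Lemmas 1 and 2, the Gram matrix of the vectors $w^*\psi_j$ tends in measure to a positive definite matrix. Call its least eigenvalue $\lambda(E)$. Outside a set of energies of vanishing measure, we can thus choose $\alpha$ with $\psi_j^*w\alpha=\delta_{w,w_0}$. Since $h_{w_0}$ is a nonzero constant, Eq. (17) gives

$$\chi=\sum_wc_w\,w^T\bar\psi_j,\qquad \sum_w|c_w|^2\le2/\lambda(E).$$

The bound holds because $w^T\bar\psi_j$ is the complex conjugate of $w^*\psi_j$. As $\chi$ is orthogonal to $q\bar\psi_j$,

$$1=\sum_wc_w\,\chi^*\big[\Pi_jw^T\bar\psi_j-g_{w^T}(E)\,q\bar\psi_j\big].$$

By Eq. (16), the right side tends to zero in measure, uniformly in $\chi$. Hence, for all but $o(N)$ indices, no such $\chi$ exists and

$$V_j=\operatorname{span}\{\psi_j,\ q\bar\psi_j\}. \tag{18}$$

If $q=0$, these levels are simple. If $q\ne0$, we may also assume $r(\varepsilon_j)\ne0$, since $\mu$ has no atoms. In the symplectic case $q\bar\psi_j$ is nonzero, and it is orthogonal to $\psi_j$ by antisymmetry. So $\dim V_j=2$. In the orthogonal case, Eq. (6) provides an orthonormal eigenbasis with $q\bar\psi_j=\sqrt{r(\varepsilon_j)}\,\psi_j$. Equation (18) for that basis gives $\dim V_j=1$, a conclusion that does not depend on the basis.

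(ii) Take $a=1$ in the second limit (16). In the orthogonal case, at a simple level, $q\bar\psi_j$ equals $\sqrt{r(\varepsilon_j)}\,\psi_j$ up to a phase. This gives both limits (7). In the unitary case $g_1=0$. In the symplectic case, invariance of $\tau$ under transposition gives

$$\tau(h^kq)=\tau\big(q^T(h^T)^k\big)=-\tau(h^kq)$$

for all $k$. So $\langle q\rangle_E=0$, and again $g_1=0$.

(iii) Suppose $\rho=1$ on a set of positive measure. There $c=\langle q\rangle_E$ is nonzero and $\|q-c\|_E^2=r(E)-|c|^2=0$. By Lemma 1, $q-c\in(h-E)\mathcal A$. Multiplying on the right by $h^T-E$ shows that $h^T-E\in(h-E)\mathcal A$. The degrees agree, so $h^T-E$ is a scalar multiple of $h-E$. Applying $\tau$, with $E\neq\tau(h)$, shows that the scalar is 1. ∎

*Proof of Theorem 2.* Let $\Psi$ be the real $N\times2K$ matrix whose columns are the real parts, followed by the imaginary parts, of $\psi_j,\dots,\psi_{j+K-1}$. All but $o(N)$ levels lie in a fixed bounded interval. Hence these $K$ levels are within $\eta_N=N^{-1/2}$ of one another with probability tending to one. The limits (7) survive a fixed shift of $j$, because translation is continuous in $L^1[0,1]$. Together with orthonormality they give, in probability,

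$$(\Psi^T\Psi)^{1/2}\to\Gamma=(1+\gamma^2)^{-1/2}\operatorname{diag}(1_K,\ \gamma1_K).$$

By (c), we can write $\Psi=F(\Psi^T\Psi)^{1/2}$, where $F$ is a uniform orthonormal $2K$-frame independent of $E$, the spectrum and $\Psi^T\Psi$. Let $\Sigma$ be an independent $2K\times2K$ Wishart matrix with $N$ degrees of freedom, normalized so that $\Sigma\to1$. Then $F\Sigma^{1/2}$ has independent Gaussian entries.

Orthonormalize its first $K$ and last $K$ columns separately. This gives two independent uniform frames, which together have the form $FC$ with $C\to1$. Complete them independently to Haar matrices $O$ and $\widetilde O$. Now $\Psi-FC\Gamma=F\Delta$, where the $2K\times2K$ matrix $\Delta$ tends to zero in probability. Since $\|F\|=1$ and each fixed row of $\sqrt NF$ is bounded in probability, Eq. (9) follows. ∎

## III. STATISTICS OF CONDUCTANCE PEAKS FOR A QUADRATIC HAMILTONIAN

Let $W_1,W_2$ be independent Gaussian orthogonal matrices. For $m>0$ and real $\kappa$, consider

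$$h=y_1^2+y_2^2-i\kappa[y_1,y_2],\qquad y_1=m+\frac{x_1}{\sqrt2},\qquad y_2=\frac{x_2}{\sqrt2}. \tag{19}$$

Transposition reverses the sign of $\kappa$. The quadratic part is not a multiple of the square of a linear form, so $h$ is non-composite. At $\kappa=0$ the Hamiltonian is real and $\gamma=0$. Two further regimes occur.

### A. Regime of hidden symmetry

Let $\kappa=1$; the case $\kappa=-1$ follows by $x_2\to-x_2$. With $Z=y_1+iy_2=Z^T$ we have $h=ZZ^*$ and $h^T=Z^*Z$. So $h$ is orthogonal, with $q=Z$ and $r(E)=E$. The symmetry $x_2\to-x_2$ of $\tau$ shows that $\langle Z\rangle_E$ is real.

The computation of this average parallels that of singular-vector overlaps for shifted matrices with independent entries [24]. For $\operatorname{Im}\zeta>0$, let $G$ be the $2\times2$ matrix obtained by applying $\tau$ to the entries of $\begin{pmatrix}\zeta&-Z\\-Z^*&\zeta\end{pmatrix}^{-1}$. Then

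$$G_{11}=G_{22}=\int\frac{\zeta\,d\mu(E)}{\zeta^2-E},\qquad G_{12}=\int\frac{\langle Z\rangle_E\,d\mu(E)}{\zeta^2-E}.$$

The equation for matrix semicircular elements (Ref. [25], Chap. 9) reads $G^{-1}=\begin{pmatrix}\zeta-G_{22}&-m\\-m&\zeta-G_{11}\end{pmatrix}$. With $\omega=\zeta-G_{11}$ it gives

$$G_{11}\pm G_{12}=\frac1{\omega\mp m}. \tag{20}$$

Let $\zeta\to\sqrt E+i0$. For $\mu$-almost every $E$, Stieltjes inversion gives $\operatorname{Im}\omega=\pi\sqrt E\,\nu(E)>0$. Writing $\rho=\langle Z\rangle_E/\sqrt E$, the imaginary part of Eq. (20) is $|\omega\mp m|^{-2}=1\pm\rho$. In terms of $X^2=(1-\rho^2)^{-1}$,

$$|\omega|^2+m^2=X^2,\qquad 2m\operatorname{Re}\omega=\rho X^2 .$$

The real part of $\zeta=\omega+G_{11}$ is then

$$\sqrt E=2\operatorname{Re}\omega-m\rho=\rho\,(X^2-m^2)/m .$$

In particular $X>m$ and $\rho>0$. The transition parameter is therefore the unique root $X>\max(1,m)$ of

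$$m^2E=\big(1-X^{-2}\big)\big(X^2-m^2\big)^2 . \tag{21}$$

Thus $0<\gamma(E)<1$ for almost every energy in the spectrum. Equation (21) connects the two pure cases. As $m\to0$, $X\to1$ and $\mathcal P(v)\to e^{-v}$. As $m\to\infty$, $X\to\infty$ and $\mathcal P(v)$ tends to the Porter–Thomas law $(2\pi v)^{-1/2}e^{-v/2}$.

Now attach two pointlike leads at distinct sites, with equal weak couplings. The Breit–Wigner peak height is $g=4v_Lv_R/(v_L+v_R)^2$, where $v_L,v_R$ are the intensities at the contacts. For independent intensities with the law (3), Ref. [2] gives the density

$$R_X(g)=\frac{X\,\mathbf E(k)}{\pi\sqrt{(1-g)\,[1+g(X^2-1)]}},\qquad k^2=\frac{g(X^2-1)}{1+g(X^2-1)}, \tag{22}$$

where $\mathbf E$ is the complete elliptic integral of the second kind. That independence fails in the Pandey–Mehta ensemble [7,8], but it holds here by Theorem 2. Equation (22), with $X$ from Eq. (21), is the exact limiting law of peak heights given the energy $E$.

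### B. Regime of broken symmetry

Let $\kappa\ne0,\pm1$, and suppose that $q\ne0$. Substitute arbitrary complex $3\times3$ matrices for $y_1,y_2$. The polynomial $\det r(h)$ does not vanish identically, as scalar matrices show. By Eq. (5), $q$ is then generically invertible. So $h$ and the polynomial $h^T$ evaluate to similar matrices generically, and their cubes have equal traces everywhere.

Put $A=y_1^2+y_2^2$ and $C=[y_1,y_2]$. The difference of these traces is

$$\operatorname{tr}(A+i\kappa C)^3-\operatorname{tr}(A-i\kappa C)^3=2i\kappa\big(3\operatorname{tr}A^2C-\kappa^2\operatorname{tr}C^3\big).$$

It vanishes at $\kappa=1$ by cyclicity of the trace, so it equals $2i\kappa(1-\kappa^2)\operatorname{tr}C^3$. This is nonzero for $C=\operatorname{diag}(1,1,-2)$, which is traceless and hence a commutator. We conclude that $q=0$.

Theorem 1 now gives $\gamma=1$, and Eq. (22) reduces to $1/(2\sqrt{1-g})$. Any small fixed departure from $\kappa=\pm1$ thus replaces the intermediate statistics by the unitary ones.

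The third class also occurs in degree two. Take $m=0$, $\kappa=1$ and imaginary antisymmetric $W_1,W_2$. Then $q=Z=-Z^T$, the levels form Kramers doublets, and $\gamma=1$.

## IV. CONCLUSIONS

For every fixed non-composite Hermitian polynomial in Gaussian matrices of definite time-reversal parity, the model of Ref. [2] describes most eigenfunctions exactly as $N\to\infty$. It does so jointly for any fixed number of neighboring levels, with the transition parameter given by Eq. (8). The formula for the phase rigidity and the count of degeneracies hold also for Wigner matrices satisfying (a) and (b).

Within this class, an intermediate value of $\gamma$ implies an exact antiunitary symmetry, so it does not measure a partial breaking of time reversal. This is consistent with the fluctuations found in Refs. [6–8], which arise when the symmetry-breaking coupling is scaled to zero with $N$. Such couplings are not covered here. The proofs give no rate of convergence and say nothing about the $o(N)$ exceptional levels or about level spacings.

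## REFERENCES

[1] J. B. French, V. K. B. Kota, A. Pandey, and S. Tomsovic, Ann. Phys. (N.Y.) **181**, 198 (1988).

[2] E. Kanzieper and V. Freilikher, Phys. Rev. B **54**, 8737 (1996); arXiv:cond-mat/9609081.

[3] K. Życzkowski and G. Lenz, Z. Phys. B **82**, 299 (1991).

[4] E. Kogan and M. Kaveh, Phys. Rev. B **51**, 16400 (1995).

[5] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[6] H.-J. Sommers and S. Iida, Phys. Rev. E **49**, R2513 (1994).

[7] V. I. Fal'ko and K. B. Efetov, Phys. Rev. B **50**, 11267 (1994); Phys. Rev. Lett. **77**, 912 (1996).

[8] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **55**, R1 (1997); arXiv:cond-mat/9609100.

[9] M. Robnik and M. V. Berry, J. Phys. A **19**, 669 (1986).

[10] L. Erdős, T. Krüger, and Yu. Nemish, J. Funct. Anal. **278**, 108507 (2020).

[11] *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.

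[12] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[13] G. M. Bergman, Trans. Amer. Math. Soc. **137**, 327 (1969).

[14] D. Shlyakhtenko and P. Skoufranis, Trans. Amer. Math. Soc. **367**, 6267 (2015); arXiv:1305.1920.

[15] J. Volčič, Proc. Amer. Math. Soc. **148**, 3661 (2020); arXiv:1908.08948.

[16] T. Mai, R. Speicher, and S. Yin, J. Funct. Anal. **285**, 110016 (2023); arXiv:1905.08187.

[17] E. Shamovich and J. Volčič, arXiv:2505.07469.

[18] F. J. Dyson, J. Math. Phys. **3**, 1199 (1962).

[19] D. Voiculescu, Invent. Math. **132**, 189 (1998).

[20] T. Pytlik, J. Reine Angew. Math. **326**, 124 (1981).

[21] D. Shlyakhtenko, arXiv:2610.19590.

[22] T. Mai, R. Speicher, and M. Weber, Adv. Math. **304**, 1080 (2017).

[23] A. I. Shnirelman, Usp. Mat. Nauk **29**(6), 181 (1974); S. Zelditch, Commun. Math. Phys. **177**, 507 (1996).

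[24] G. Cipolloni, L. Erdős, J. Henheik, and D. Schröder, J. Funct. Anal. **287**, 110495 (2024).

[25] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).
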